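\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{{\boldsymbol{\alpha}}}
\newcommand{\bb}{{\boldsymbol{\beta}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rs}{\rho^{\mathrm{s}}}
\DeclareMathOperator{\supp}{supp}

\title{A Contraction Proof of Convergence for\\ Minimizing Sums of Rational Functions}
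\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Wang, and Zheng introduced a dense and a sign symmetry adapted hierarchy of sum of squares (SOS) relaxations for minimizing a sum of rational functions. They proved that both converge, and they bounded the rate of the dense one. We derive these results together from one algebraic identity. It shows that raising the relaxation order by a fixed amount contracts the error by a fixed factor, up to the error of Lasserre's hierarchy for a single polynomial. The proof uses neither the Stone--Weierstrass theorem nor Jackson's theorem, and the feasible set need not have an interior point. As an application, the convergence rates of polynomial optimization carry over to both hierarchies with the same exponents.
\end{abstract}

\section{Introduction}
The subject of this note is the problem
\begin{equation}\label{eq:pro}
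\rho\coloneqq\inf_{\bx\in\K}f(\bx),\qquad f\coloneqq\sum_{i=1}^N f_i,\qquad f_i\coloneqq\frac{p_i}{q_i},
\tag{SRFO}
\end{equation}
with $N\ge2$ and feasible set
\[
\K\coloneqq\{\bx\in\RR^n\mid g_1(\bx)\ge0,\ldots,g_m(\bx)\ge0\}.
\]
The data $p_i,q_i,g_j$ are real polynomials, subject to the following standing hypothesis.

\begin{assumption}\label{as:0}
The set $\K$ is compact, and every $q_i$ is positive on it.
\end{assumption}

A single ratio $p/q$ is bounded below by $c$ as soon as $p-cq$ has an SOS certificate of nonnegativity \cite{JdK}. For several ratios, Bugarin, Henrion, and Lasserre \cite{BHL} assigned a measure to each term and proved that the resulting moment relaxations converge. Guo, Wang, and Zheng \cite{GWZ} studied the dual relaxations, whose unknowns are polynomial minorants of $f_2,\ldots,f_N$, and made them block-diagonal by means of sign symmetries. Their main results are the convergence of the block-diagonal hierarchy \cite[Theorem 4.7]{GWZ} and a bound on the order at which the dense hierarchy reaches accuracy $\varepsilon$ \cite[Theorem 3.7]{GWZ}. This bound is doubly exponential in $1/\varepsilon$.\footnote{Statements and numbering refer to the arXiv version of May 2024. We have not seen the text of the journal version. Its bibliography includes \cite{BM}, so it may contain a polynomial rate. Such rates are treated in Section \ref{sec:app}.}

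The two results have separate proofs in \cite{GWZ}. For convergence, each $f_i$ is approximated by the Stone--Weierstrass theorem, and the approximants are symmetrized, shifted, and certified. For the rate, the approximation is redone with the multivariate Jackson theorem. The polynomials to be certified then have growing degree. One therefore needs upper and lower estimates for them, and a degree bound from \cite{KH} that is uniform in the polynomial and assumes an interior point. This scheme of approximating and then certifying is the usual one for generalized moment problems; see \cite{STL}.

\medskip
\noindent{\bf Contributions.} We start instead from an arbitrary feasible point and improve it by an explicit formula.
\begin{enumerate}
\item The identity \eqref{eq:key} replaces both approximation arguments. It yields Theorem \ref{th:main}, which contains Theorems 3.3, 3.7, and 4.7 of \cite{GWZ}. The only results we quote in the proof concern ordinary polynomial optimization: Putinar's theorem and, for the rate, the Nie--Schweighofer estimate for one fixed polynomial. The proofs in \cite{GWZ} also rely on Putinar's theorem, and on a stronger form of that estimate.
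\item The same identity gives more. The rate holds for the block-diagonal hierarchy too, needs no interior point, and has one exponential fewer. Moreover, any polynomial rate for Lasserre's hierarchy is inherited with the same exponent.
\end{enumerate}

Section \ref{sec:pre} sets up the two hierarchies. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:app} derives the sharper rates.

\section{Notation and Preliminaries}\label{sec:pre}
We write $[N]\coloneqq\{1,\ldots,N\}$. The set of exponents occurring in $p\in\RR[\bx]$ is $\supp(p)$, and $[\bx]_s$ is the vector of all monomials of degree at most $s$. Put $g_0\coloneqq1$ and $d_j\coloneqq\lceil\deg(g_j)/2\rceil$. Let $d_{\min}$ be the least integer such that all $p_i,q_i,g_j$ have degree at most $2d_{\min}$. Relaxation orders $k$ are always at least $d_{\min}$. Constants in $O(\cdot)$ may depend on the data, but not on $k$.

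\subsection{Sums of squares}
The truncated quadratic module $Q_k(\bg)$ consists of the polynomials
\begin{equation}\label{eq:gram}
\sum_{j=0}^m g_j\,[\bx]_{k-d_j}^{\intercal}G_j[\bx]_{k-d_j},\qquad G_0,\ldots,G_m\succeq0.
\end{equation}
These are convex cones that grow with $k$, and their elements are nonnegative on $\K$. If $\deg(u)\le d$, then $u^2Q_k(\bg)\subseteq Q_{k+d}(\bg)$. The \emph{Archimedean condition} requires that $M-\sum_ix_i^2\in Q_k(\bg)$ for some $M>0$ and some $k$.

\begin{theorem}[Putinar \cite{Put}]\label{th:put}
Under the Archimedean condition, every polynomial that is positive on $\K$ lies in $Q_k(\bg)$ for all large $k$.
\end{theorem}

Let $\K\neq\emptyset$, and let $F$ be a polynomial with $\min_\K F=0$. The error of Lasserre's hierarchy for $F$ is
\[
e_k(F)\coloneqq\inf\{e\ge0\mid F+e\in Q_k(\bg)\}.
\]
It is nonincreasing in $k$. Under the Archimedean condition it tends to $0$, by Theorem \ref{th:put}.

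\begin{theorem}[Nie and Schweighofer {\cite[Corollary 9]{NS}}]\label{th:ns}
Under the Archimedean condition, there is $a>0$, depending only on $\bg$, such that $e_k(F)=O((\log k)^{-a})$ for each such $F$.
\end{theorem}

\subsection{Sign symmetries and the SOS relaxations}
For $\br\in\Z_2^n$, let $\theta_\br$ be the substitution $x_\ell\mapsto(-1)^{r_\ell}x_\ell$. Set
\[
\cA_0\coloneqq\bigcup_{j=1}^m\supp(g_j),\qquad
\cA_i\coloneqq\cA_0\cup\supp(p_i)\cup\supp(q_i)\quad(2\le i\le N),
\]
and let $\cA_1$ be the union of the supports of all the data. For $0\le i\le N$, define
\[
\cR_i\coloneqq\{\br\in\Z_2^n\mid\br^\intercal\ba\text{ is even for all }\ba\in\cA_i\},\qquad
\overline{\cA_i}\coloneqq\{\ba\in\N^n\mid\br^\intercal\ba\text{ is even for all }\br\in\cR_i\}.
\]
The polynomials supported in $\overline{\cA_i}$ are exactly those fixed by $\theta_\br$ for all $\br$ in the group $\cR_i$. They form a ring $S_i$, and
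\begin{equation}\label{eq:rings}
g_j\in S_0\subseteq S_i\subseteq S_1,\qquad p_i,q_i\in S_i\qquad(i\in[N]).
\end{equation}
The cone $Q_k(\bg,\cA_i)$ consists of the polynomials \eqref{eq:gram} in which the $(\ba,\bb)$ entry of each $G_j$ vanishes unless $\ba+\bb\in\overline{\cA_i}$.

To a real number $c$ and polynomials $h=(h_2,\ldots,h_N)$ we attach the \emph{residuals}
\[
\phi_1\coloneqq q_1\Big(f_1+\sum_{i=2}^Nh_i-c\Big),\qquad
\phi_i\coloneqq q_i(f_i-h_i)\quad(i\ge2),
\]
which are polynomials. With $\delta_i\coloneqq\max\{\deg(q_1),\deg(q_i)\}$, the two hierarchies of \cite{GWZ} are
\begin{align}
\rho_k&\coloneqq\sup\{c\mid\phi_i\in Q_k(\bg)\ (i\in[N]),\ \deg(h_i)\le2k-\delta_i\ (i\ge2)\},\tag{D$k$}\label{eq:D}\\
\rs_k&\coloneqq\sup\{c\mid\phi_i\in Q_k(\bg,\cA_i)\ (i\in[N]),\ \deg(h_i)\le2k-\delta_i,\ h_i\in S_i\ (i\ge2)\}.\tag{SD$k$}\label{eq:SD}
\end{align}
The feasible sets grow with $k$, and the second is contained in the first. Every feasible point satisfies $f-c=\sum_i\phi_i/q_i\ge0$ on $\K$. Hence both sequences are nondecreasing, and
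\begin{equation}\label{eq:order}
\rs_k\le\rho_k\le\rho.
\end{equation}

The next lemma is the standard symmetry reduction \cite{GP,Lof,WML}. We include its proof.

\begin{lemma}\label{lm:sym}
For $i\in[N]$, let $\pi_i\colon\RR[\bx]\to S_i$ delete the terms with exponents outside $\overline{\cA_i}$. Then $\pi_i$ is $S_i$-linear and maps $Q_k(\bg)$ into $Q_k(\bg,\cA_i)$. In particular, a feasible point of \eqref{eq:D} with $h_i\in S_i$ for all $i\ge2$ is feasible for \eqref{eq:SD}.
\end{lemma}
\begin{proof}
The condition $\ba+\bb\in\overline{\cA_i}$ says that $\br^\intercal\ba\equiv\br^\intercal\bb\pmod 2$ for all $\br\in\cR_i$. This is an equivalence relation, and $\overline{\cA_i}$ is one of its classes, so $\pi_i$ is $S_i$-linear. As $g_j\in S_i$, applying $\pi_i$ to \eqref{eq:gram} just erases the entries of $G_j$ between different classes. What remains is a direct sum of principal submatrices of $G_j$, which is positive semidefinite. For the last claim, \eqref{eq:rings} gives $\phi_i=\pi_i(\phi_i)$.
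\end{proof}

\section{Convergence and rate analysis by contraction}\label{sec:main}

\subsection{The contraction inequality}\label{sec:contr}
In this subsection the Archimedean condition holds and $\K\ne\emptyset$. Multiplying $p_1$ and $q_1$ by a positive constant changes neither hierarchy, so we may assume that $q_1>1$ on $\K$.

The ideal choice $h_i=f_i$ is not allowed, since $f_i$ need not be a polynomial. We can, however, move $h_i$ part of the way to $f_i$, provided the step length is a polynomial divisible by $q_i$. To this end, put
\[
w\coloneqq\prod_{\br\in\cR_0}\theta_\br(q_1\cdots q_N),\qquad u\coloneqq1-\frac{w}{\max_\K w}.
\]
The polynomial $w$ lies in $S_0$ and is divisible by every $q_i$. It is positive on $\K$, because the sign changes in $\cR_0$ preserve $\K$. Therefore $u\in S_0$, and there is $\tau\in(0,1)$ with $u^2<\tau$ on $\K$.

The step length will be $1-u^2$. It is a multiple of $w$, so each $(1-u^2)f_i$ is a polynomial. This polynomial is fixed by $\cR_i$, and thus lies in $S_i$. Let $d\ge1$ be an integer bounding the degrees of $u$ and of all $(1-u^2)f_i$, and set
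\begin{equation}\label{eq:F}
F\coloneqq q_1(1-u^2)(f-\rho),\qquad\Delta_k\coloneqq\rho-\rs_k.
\end{equation}
Then $F$ is a polynomial with $\min_\K F=0$.

To get a starting point, take constants $h_i<\min_\K f_i$ and $c<\min_\K f_1+\sum_{i\ge2}h_i$. Their residuals are positive on $\K$, and so are
\[
F+1,\qquad q_1-1,\qquad q_1(\tau-u^2).
\]
By Theorem \ref{th:put}, all these polynomials lie in some $Q_{k_0}(\bg)$. In view of Lemma \ref{lm:sym}, both $\Delta_k$ and $e_k(F)$ are finite for $k\ge k_0$.

\begin{lemma}\label{lm:key}
For all $k\ge k_0$, one has $\Delta_{k+d}\le\tau\Delta_k+e_k(F)$.
\end{lemma}
\begin{proof}
Let $(c,h)$ be feasible for \eqref{eq:SD}, and let $e\ge0$ satisfy $F+e\in Q_k(\bg)$. Define
\[
h_i'\coloneqq u^2h_i+(1-u^2)f_i,\qquad c'\coloneqq\rho-\tau(\rho-c)-e.
\]
Then $h_i'\in S_i$ and $\deg(h_i')\le2(k+d)-\delta_i$. Since $f_i-h_i'=u^2(f_i-h_i)$, the new residuals for $i\ge2$ are $\phi_i'=u^2\phi_i\in Q_{k+d}(\bg)$. Since $f_1+\sum h_i'=u^2(f_1+\sum h_i)+(1-u^2)f$, the remaining one is
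\begin{equation}\label{eq:key}
\phi_1'=u^2\phi_1+(F+e)+e\,(q_1-1)+(\rho-c)\,q_1(\tau-u^2).
\end{equation}
As $e\ge0$ and $c\le\rho$, all four terms lie in $Q_{k+d}(\bg)$. By Lemma \ref{lm:sym}, $(c',h')$ is feasible for the sign symmetry adapted relaxation of order $k+d$. Hence $\Delta_{k+d}\le\tau(\rho-c)+e$. Take the infimum over $(c,h)$ and $e$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{th:main}
Let Assumption \ref{as:0} hold.
\begin{enumerate}
\item[\upshape(i)] For every $k\ge d_{\min}$ one has $\rs_k\le\rho_k$, with equality if $\cR_1=\cdots=\cR_N$.
\item[\upshape(ii)] Under the Archimedean condition, $\rs_k\nearrow\rho$ and $\rho_k\nearrow\rho$.
\item[\upshape(iii)] Under the Archimedean condition, there is $C>0$, depending only on the data, such that $\rho_k\ge\rs_k\ge\rho-\varepsilon$ for all $\varepsilon>0$ and all $k\ge C\exp(\varepsilon^{-C})$.
\end{enumerate}
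\end{theorem}
\begin{proof}
(i). The inequality is in \eqref{eq:order}. If the groups coincide, then $\pi_1=\cdots=\pi_N\eqqcolon\pi$. In a feasible point of \eqref{eq:D}, replace each $h_i$ by $\pi(h_i)$. This raises no degree, and by Lemma \ref{lm:sym} it replaces $\phi_i$ by $\pi(\phi_i)\in Q_k(\bg,\cA_i)$. The new point is feasible for \eqref{eq:SD} and has the same value $c$.

(ii). We may assume $\K\ne\emptyset$, here and in (iii).\footnote{If $\K=\emptyset$, then $-1$ lies in some $Q_k(\bg)$ by Theorem \ref{th:put}. The identity $4\phi=(\phi+1)^2-(\phi-1)^2$ and Lemma \ref{lm:sym} then make all points $(c,0)$ feasible at one common order, from which on $\rs_k=\rho=+\infty$.} For $k\ge k_0$, apply Lemma \ref{lm:key} $\lfloor k/d\rfloor$ times, starting at order $k$. Since $\Delta_k$ and $e_k(F)$ are nonincreasing, we obtain
\begin{equation}\label{eq:transfer}
0\le\Delta_{2k+1}\le\Delta_{2k}\le\tau^{\lfloor k/d\rfloor}\Delta_{k_0}+\frac{e_k(F)}{1-\tau}.
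\end{equation}
The right side tends to $0$. So $\rs_k\nearrow\rho$, and then $\rho_k\nearrow\rho$ by \eqref{eq:order}.

(iii). By \eqref{eq:transfer} and Theorem \ref{th:ns}, $\Delta_k=O((\log k)^{-a})$. Thus, for a large enough $C\ge3$, we have $\Delta_k\le(\log k)^{-1/C}$ for all $k\ge C$. This is at most $\varepsilon$ when $k\ge C\exp(\varepsilon^{-C})$.
\end{proof}

\begin{remark}
Parts (i) and (ii) are Theorems 4.7 and 3.3 of \cite{GWZ}. Theorem 3.7 there assumes in addition that the origin is interior to $\K$. It asserts that, for some constants $C_1,C_2$ depending on the data, $\rho_k\ge\rho-\varepsilon$ once $k\ge C_2\exp(B^{C_2})$, where
\[
B=3(3\omega n)^{D}\cdot D^2\cdot\frac{(4(\rho^{\max}-\rho)+3\varepsilon)(N-1)}{\varepsilon}\cdot\frac{q^{\max}}{q^{\min}}.
\]
The quantities in this formula satisfy $\omega\ge1$, $\rho^{\max}\ge\rho$, $q^{\max}\ge q^{\min}>0$, and $D\ge\lceil4C_1(N-1)/\varepsilon\rceil$. So each of the four factors is at least $1$, and for $C_1=1$ we get $B\ge D\ge1/\varepsilon$. That theorem therefore follows from (iii) with $C_1=1$ and $C_2=C$.
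\end{remark}

\begin{remark}
The ingredients of Lemma \ref{lm:key} have classical origins. The map $h_i\mapsto h_i'$ is a preconditioned Richardson step for the equation $q_ih_i=p_i$, and iterating it sums a geometric series. Improving a certified bound repeatedly is familiar from proofs of the Archimedean representation theorem \cite[Chapter 5]{Mar}. Even powers of $1-g$ serve as multipliers in \cite[Lemma 2.3]{Sch}. For a single ratio and a hierarchy of upper bounds, de Klerk and Laurent \cite[Section 4]{dKL} also reduce the rate to that of one polynomial. We are not aware of an earlier use of \eqref{eq:key}.
\end{remark}

\section{An application to sharp convergence rates}\label{sec:app}
The polynomial $F$ does not depend on $k$. Any improvement of Theorem \ref{th:ns} can therefore be inserted into \eqref{eq:transfer}, no matter how its constants depend on the degree.

\begin{corollary}\label{cor}
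Let Assumption \ref{as:0} and the Archimedean condition hold, with $\K\ne\emptyset$. Let $F$ be as in \eqref{eq:F}, and let $a>0$ and $b\ge0$.
\begin{enumerate}
\item[\upshape(i)] If $e_k(F)=O(k^{-a}(\log k)^b)$, then $\rho-\rho_k\le\rho-\rs_k=O(k^{-a}(\log k)^b)$.
\item[\upshape(ii)] If $e_k(F)=0$ for some $k$, then $\rho-\rho_k\le\rho-\rs_k=O(\tau^{k/(2d)})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Both statements follow at once from \eqref{eq:order} and \eqref{eq:transfer}.
\end{proof}

There is a converse to (i). Given a polynomial $p$ with $\min_\K p=0$, take $p_1=p$, $p_2=\cdots=p_N=0$, and $q_1=\cdots=q_N=1$. The residuals add up to $p-c$, so $\rho-\rho_k\ge e_k(p)$. Thus, for fixed constraints $\bg$, a rate $O(k^{-a}(\log k)^b)$ holds for all instances of \eqref{eq:pro} if and only if it holds for all polynomial objectives.

Baldi and Mourrain \cite{BM} gave the first general polynomial rate for polynomial objectives. Two recent preprints state the rate $O(k^{-2}(\log k)^4)$ under the Archimedean condition alone, with matching worst-case examples; see \cite[Theorem 1.1]{ZG} and \cite[Theorems 2.2 and 2.4]{Blo}. The latter also states the rate $O(k^{-4})$ when the gradients of the active constraints are linearly independent at every point of $\K$ \cite[Theorem 2.19]{Blo}. Granting these results, which were not used above, Corollary \ref{cor} gives the same rates for \eqref{eq:D} and \eqref{eq:SD}. All these conclusions are asymptotic, as $d$ and $k_0$ can be large.

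We end with an example showing that the geometric term in \eqref{eq:transfer} cannot be dropped.

\begin{example}
Let $n=1$, $g_1=1-x^2$, $N=2$, $q_1=q_2=3-x$, $p_1=-1$, and $p_2=1$. Then $f=0$ and $F=0$, so Corollary \ref{cor}(ii) applies. For any feasible point of \eqref{eq:D}, we have $\phi_1+\phi_2=-c(3-x)$, and hence $0\le\phi_2\le4|c|$ on $[-1,1]$. Also $\phi_2(3)=1$ and $\deg(\phi_2)\le2k$. A polynomial of degree at most $2k$ bounded by $1$ in absolute value on $[-1,1]$ is at most $T_{2k}(3)\le6^{2k}$ at $x=3$, where $T_{2k}$ is the Chebyshev polynomial \cite{Riv}. Therefore $\rho-\rho_k\ge36^{-k}/4$ for every $k\ge1$.
\end{example}

\end{document}
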